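# SHATTERING DIMENSION AND MINIMAX ESTIMATION OF KULLBACK–LEIBLER INFORMATION NUMBER

Claude

*Autonomous unpublished manuscript*

*Abstract.* The Kullback–Leibler information number is estimated from two samples when the log-likelihood ratio belongs, up to a constant, to a given uniformly bounded class. The distributions are otherwise arbitrary. For convex symmetric classes satisfying a Gaussian type 2 condition, the minimax risk is determined, up to logarithmic factors, by the scale-sensitive shattering dimension of the class. If this dimension is of order $\delta^{-p}$, the rate $n^{-1/2}$ is attainable for $p<4$ and unattainable for $p>4$. Type 2 cannot be replaced by any smaller type. Applications to grade densities, to Sobolev and Lipschitz classes and to mutual information are given.

**1. Introduction.** Let $F_1$ and $F_2$ be distributions on a measurable space $\mathcal X$ such that $h=dF_2/dF_1$ exists. We observe independent i.i.d. samples $X_1,\dots,X_n$ from $F_1$ and $Y_1,\dots,Y_n$ from $F_2$, and wish to estimate

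$$\mathrm{KL}(F_2,F_1)=\int h\log h\,dF_1. \tag{1.1}$$

For continuous $F_1$ on the line, Mielniczuk [15] wrote $h=g\circ F_1$, where $g$ is the grade density, and constructed a strongly consistent rank estimator under conditions on $g$ alone. We ask what accuracy is possible under conditions of this kind, which concern the ratio only. Some condition is needed to obtain any rate (cf. [2]). Smoothness of $g$ describes a class of ratios invariant under all increasing changes of variable, and this is not a smoothness class in any fixed coordinates. We therefore consider general classes.

Let $\mathcal F$ be a class of measurable functions on $\mathcal X$ bounded in absolute value by $b\ge1$. For $z\in\mathcal X^k$ put $\mathcal F_z=\{(f(z_1),\dots,f(z_k)):f\in\mathcal F\}$. We assume throughout that some countable subclass has a dense trace in every $\mathcal F_z$. Let $\mathcal P(\mathcal F)$ consist of all pairs $(F_1,F_2)$ for which

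$$\ell:=\log h=f-\theta,\qquad f\in\mathcal F,$$

where $\theta\in[-b,b]$ is the normalizing constant. No condition is placed on $F_1$. The minimax risk is

$$R_n(\mathcal F)=\inf_{\hat D}\sup_{\mathcal P(\mathcal F)}\mathrm E|\hat D-\mathrm{KL}(F_2,F_1)|.$$

Points $x_1,\dots,x_k$ are *$\delta$-shattered* if there are levels $r_i$ such that, for any signs $s_i$, some $f\in\mathcal F$ satisfies $s_i(f(x_i)-r_i)\ge\delta$ for all $i$. Let $V(\delta)$ be the supremum of such $k$, and put

$$\Delta_n=\sup_{\delta>0}\ \delta^2\min\{1,V(\delta)/n\}. \tag{1.2}$$

For convex symmetric classes we use the following condition, in which $T\ge1$ and the $\zeta_j$ are independent standard normal variables.

(T) For all $z\in\mathcal X^n$, all $f_1,\dots,f_k\in\mathcal F_z$ and all $\pi_j\ge0$ with sum 1, we have $P(\sum_j\sqrt{\pi_j}\,\zeta_jf_j\in T\mathcal F_z)\ge1/2$.

By Markov's inequality, (T) holds with $T$ independent of $n$ when $\mathcal F$ is a linear image of a ball in a Banach space of type 2 (see [12], Chapter 9). For several other classes it holds with $T=O(\sqrt{\log n})$.

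Our main result, Theorem 3.1, concerns convex symmetric classes that satisfy (T) and contain a nonconstant function. It states that for large $n$

$$c\Big(\frac{\Delta_n}{\log n}+\frac1{\sqrt n}\Big)\le R_n(\mathcal F)\le C\Big(T^2\Big(\Delta_n+\frac1n\Big)\log^5n+\frac1{\sqrt n}\Big). \tag{1.3}$$

Thus for $V(\delta)\asymp\delta^{-p}$ and $T=O(\sqrt{\log n})$ the rate is $n^{-2/p}+n^{-1/2}$ up to logarithms.

The closest result for general classes is due to Nguyen, Wainwright and Jordan [16], who obtained the rate $n^{-1/2}$ for entropy exponents below 2. For $s$-smooth ratios on $\mathbb R^d$ this means $s>d/2$. The same condition, together with bounds on the densities, appears in the recent work of Holzmann and Meister [10]; see also [4]. The threshold $d/4$ is classical when the densities themselves are smooth [6], and [5] gives efficient estimators under conditions on both densities. For quadratic regression functionals over Hölder classes, the exponent $2s/d$ occurs in [17] and [14] for design densities bounded above and below; see also [3]. Kong and Valiant [11] treat linear models with unknown covariance. Condition (T) plays a role similar to that of quadratic convexity in the white noise theory of Donoho and Nussbaum [8]. We know of no earlier description of $R_n(\mathcal F)$ by a combinatorial dimension.

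In Section 2 we bound the risk of the estimator defined below for an arbitrary class. In Section 3 we prove (1.3) and show that type 2 is the right assumption. Section 4 contains applications.

The estimator applies to every functional $D=\int\varphi(h)\,dF_1$ with $\varphi\in C^4(0,\infty)$, and $\varphi(u)=u\log u$ gives (1.1). Put $\psi(u)=1/(1+e^{-u})$ and $s_t(u)=tu+1-t$. To form a *$t$-mixture* of the pairs $(X_i,Y_i)$, toss independent coins $\eta_i\in\{0,1\}$ with mean $t$, and set $Z_i=Y_i$ if $\eta_i=1$ and $Z_i=X_i$ otherwise. Then $Z_i$ has distribution $\mu_t=s_t(h)F_1$, and $P(\eta_i=1\mid Z_i)=p_t(Z_i)$, where

$$p_t=th/s_t(h)=\psi\big(\ell+\log(t/(1-t))\big).$$

Let $n\ge20$, $N=\lceil n/\log n\rceil$, $n'=n-N$ and $\gamma=1/\log n$. Among minimizers over a compact set we always take the lexicographically first. This choice is measurable by the measurable maximum theorem.

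*The pilot.* Form a $1/2$-mixture of the first $N$ pairs, and draw further fair coins $\tau_i\in\{0,1\}$. Let $\mathcal Q\subset[0,1]^N$ be the closure of the trace of $\{\psi(f-\theta):f\in\mathcal F,\ |\theta|\le b\}$ on $Z_1,\dots,Z_N$. Let $\hat p$ minimize over $q\in\mathcal Q$ the criterion

$$\Gamma(q)=\max_{q'\in\mathcal Q}\sum_{i=1}^N\Big\{2\tau_i(\eta_i-q_i)(q_i'-q_i)^3-\tfrac12(q_i'-q_i)^4\Big\}. \tag{1.4}$$

Draw an index $i_0$ uniformly from $\{1,\dots,N\}$. For $x\in\mathcal X$, replace $Z_{i_0}$ by $x$ and $\tau_{i_0}$ by 0, compute $\hat p$, and put $\tilde\ell(x)=\psi^{-1}(\hat p_{i_0})$. Then $|\tilde\ell|\le2b$. Define $\tilde h$ and $\tilde p_t$ from $\tilde\ell$ as $h$ and $p_t$ are defined from $\ell$.

*The weights.* For $t\in\{1/3,2/3\}$ let $\alpha_t(u)$ solve the system

$$\sum_t\frac{\alpha_t(u)}{s_t(u)}=\frac{\varphi''(u)}2,\qquad \sum_t\frac{t\,\alpha_t(u)}{s_t(u)^2}=-\frac{\varphi'''(u)}6. \tag{1.5}$$

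Its determinant does not vanish, since $t/s_t(u)$ is strictly increasing in $t$. Hence the functions $w_t=\alpha_t(\tilde h)s_t(\tilde h)^2/(t(1-t))^2$ are bounded by a constant depending on $b$ and $\varphi$.

*The corrections.* For $z\in\mathcal X^k$ put

$$\Phi(z)=\min_K\sup_{f\in\mathcal F_z}f^\top(I+K)^{-1}f,\qquad \Phi_n=\frac1n\sup_{z\in\mathcal X^n}\Phi(z), \tag{1.6}$$

where $K$ runs over the positive semidefinite matrices with $K_{ii}\le1$. For each of the two values of $t$, form a $t$-mixture of the last $n'$ pairs. Let $w,\tilde p,\tilde\ell$ denote the vectors of values of $w_t,\tilde p_t,\tilde\ell$ at its points. Let $K$ be the minimizer in (1.6) for these points, and define

$$a_i=\tilde p_i(1-\tilde p_i),\qquad A=\operatorname{diag}(a),\qquad S=\Big(I+\frac\gamma2A(K+\mathbf 1\mathbf 1^\top)A\Big)^{-1}.$$

Choose the vector $d$ so that $B=S\operatorname{diag}(d)S$ has diagonal $w$; Lemma 3 shows that this is possible. With $y_i=\eta_i-\tilde p_i+a_i\tilde\ell_i$, put

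$$Q_t=\frac1{n'}\Big(\sum_iw_i(\eta_i-\tilde p_i)^2-y^\top By\Big).$$

The estimator is

$$\hat D_n=\frac1{n'}\sum_{i>N}\big\{\varphi'(\tilde h(Y_i))+\varphi(\tilde h(X_i))-\tilde h(X_i)\varphi'(\tilde h(X_i))\big\}+Q_{1/3}+Q_{2/3}. \tag{1.7}$$

The first term is the usual one-step estimator, and the two corrections remove its quadratic and cubic biases. The construction of $B$ is a regularized form of the variance estimator of Hartley, Rao and Kiefer [9]; see also [18].

**2. Risk of the estimator.** Unless stated otherwise, the constants $c,C>0$ depend only on $b$ and $\varphi$, and $|\cdot|$ is the Euclidean norm. We shall use the identity

$$m^\top(I+MM^\top)^{-1}m=\min_u\big(|m-Mu|^2+|u|^2\big). \tag{2.1}$$

It shows that $\Phi(z)$ does not decrease when points are added to $z$. By (1.2), $n\Delta_n$ is nondecreasing.

LEMMA 1. *For $n\ge3$, $z\in\mathcal X^n$ and $\delta\ge1/(2n)$, the set $\mathcal F_z$ can be covered by at most $\exp\{C(1+n\Delta_n/\delta^2)\log^2n\}$ balls of radius $\delta$ in the maximum norm.*

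Proof. We use Lemma 3.5 of [1]. It implies that if a class of $[0,1]$-valued functions on $n$ points has no $\varepsilon/4$-shattered set of more than $k$ points, $0<\varepsilon<1$, then the logarithm of its $\varepsilon$-covering number in the maximum norm is at most $C(1+k)\log^2(2n/\varepsilon)$. Rescale $\mathcal F_z$ and note that $\min\{n,V(\delta/4)\}\le16n\Delta_n/\delta^2$. For $\delta\ge b$ one ball suffices. ∎

The next lemma controls the fourth moment of the error of the pilot. Its self-bounding chaining argument is related to that of [19].

LEMMA 2. *For every pair in $\mathcal P(\mathcal F)$,*

$$\mathrm E\int(\tilde\ell-\ell)^4dF_1\le C(\Delta_n+1/n)\log^5n.$$

Proof. Consider (1.4) before the replacement of $Z_{i_0}$, and condition on $Z_1,\dots,Z_N$. Let $p\in\mathcal Q$ be the vector of true probabilities. Put $\xi_i=2\tau_i(\eta_i-p_i)$, $\xi_i'=2\tau_i-1$ and

$$W=\sup_{e\in\mathcal Q-p}\Big\{\Big|\sum\xi_ie_i^3\Big|+\Big|\sum\xi_i'e_i^4\Big|-\tfrac14\sum e_i^4\Big\}.$$

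Clearly $\Gamma(p)\le W$. Taking $q'=p$ in $\Gamma(\hat p)$ and writing $e=\hat p-p$, we get

$$\Gamma(\hat p)\ge-\sum\xi_ie_i^3+\sum\xi_i'e_i^4+\tfrac12\sum e_i^4\ge\tfrac14\sum e_i^4-W.$$

Hence $\sum(\hat p_i-p_i)^4\le8W$.

Let $\delta_j=2^{-j}$ for $0\le j\le J=\lceil\log_2N\rceil$. Using Lemma 1 and a grid of values of $\theta$, cover $\mathcal Q-p$ by at most $e^{H_j}$ balls of radius $\delta_j$, where

$$H_j=C(1+N\Delta_N/\delta_j^2)\log^2N.$$

Given $e\in\mathcal Q-p$ and $j\ge1$, take the centre of a ball containing $e$, and move each coordinate towards zero by $\delta_j$, stopping at zero. Call the result $e^{(j)}$, and put $e^{(0)}=0$. Then $|e_i^{(j)}|\le|e_i|\le1$ and $|e_i^{(j)}-e_i|\le2\delta_j$. Therefore, for $r=3,4$,

$$\big|(e_i^{(j)})^r-(e_i^{(j-1)})^r\big|\le24\,\delta_je_i^2.$$

There are at most $e^{2H_j}$ pairs $(e^{(j-1)},e^{(j)})$. Each of the sequences $(\xi_i)$ and $(\xi_i')$ is independent, centred and bounded. Apply Hoeffding's inequality to all the increments. With probability at least $1-C/N$, simultaneously for all $e$,

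$$\Big|\sum\xi_ie_i^3\Big|+\Big|\sum\xi_i'e_i^4\Big|\le C\Big(\sum e_i^4\Big)^{1/2}\sum_{j=1}^J\delta_jH_j^{1/2}+C.$$

The last constant accounts for replacing $e$ by $e^{(J)}$. On this event $W\le C(1+N\Delta_N)\log^4N$, and always $W\le CN$. Thus $\mathrm EW\le C(1+N\Delta_N)\log^4N$.

Now let $x$ be drawn independently from $\mu_{1/2}$. The modified array $(Z_i,\tau_i,\tau_i\eta_i)_{i\le N}$ then has the law of the original array conditioned on $\tau_{i_0}=0$, an event of probability $1/2$. Since $\hat p$ is a function of this array,

$$\mathrm E\int\big(\psi(\tilde\ell)-\psi(\ell)\big)^4d\mu_{1/2}\le\frac2N\,\mathrm E\sum(\hat p_i-p_i)^4\le\frac CN(1+N\Delta_N)\log^4N.$$

Finally, $F_1\le2\mu_{1/2}$, the derivative $\psi'$ is bounded away from zero on $[-2b,2b]$, and $N\Delta_N\le n\Delta_n$. ∎

Let $\mathrm E'$ denote expectation conditional on the pilot, and put $\varepsilon=\int(\tilde\ell-\ell)^4dF_1$.

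LEMMA 3. *The vector $d$ exists and is unique, and for $t=1/3,2/3$*

$$\mathrm E'\Big|Q_t-\int w_t(p_t-\tilde p_t)^2d\mu_t\Big|\le C\big(\Phi_n\log n+\varepsilon+(n\log n)^{-1/2}\big).$$

Proof. Since $a_i\le1/4$, we have $(S^{-1})_{ii}\le1+\gamma/16$, and hence $S_{ii}\ge1-\gamma/16\ge15/16$. Also $0\preceq S^2\preceq S\preceq I$, so that

$$\sum_{j\ne i}S_{ij}^2\le S_{ii}-S_{ii}^2\le1/16.$$

The system $\sum_jS_{ij}^2d_j=w_i$ is therefore strictly diagonally dominant. It has a unique solution, and $\max|d_i|\le2\max|w_i|\le C$.

For the Frobenius norm we have $\|I-S\|_F^2\le\operatorname{tr}(I-S)\le n\gamma$. Since $B-\operatorname{diag}(d)=(S-I)\operatorname{diag}(d)S+\operatorname{diag}(d)(S-I)$, it follows that

$$\sum_{i\ne j}B_{ij}^2\le Cn\gamma. \tag{2.2}$$

Condition also on the points $z$ of the mixture, so that $B$ is fixed. Write $p,\ell,f$ for the vectors of values at these points, and put $\xi=\eta-p$ and $e=p-\tilde p$. Then $y=m+\xi$, where by Taylor's formula

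$$m=e+A\tilde\ell=A\ell+\rho,\qquad|\rho_i|\le(\ell_i-\tilde\ell_i)^2.$$

Write $K=MM^\top$. By (2.1), $f=r+Mu$ with $|r|^2+|u|^2\le\Phi(z)\le n\Phi_n$. Hence

$$m=(Ar+\rho)+AMu-\theta A\mathbf 1.$$

Apply (2.1) again, now with the matrix $\sqrt{\gamma/2}\,A[M,\mathbf 1]$. This gives

$$|Sm|^2\le m^\top Sm\le|Ar+\rho|^2+\frac2\gamma\big(|u|^2+\theta^2\big)\le C(n\Phi_n+1)\log n+2|\rho|^2. \tag{2.3}$$

Because $B_{ii}=w_i$, the terms $w_i\xi_i^2$ cancel in $Q_t$, and

$$n'Q_t-\sum w_ie_i^2=2\sum w_i\xi_ie_i-\sum_{i\ne j}B_{ij}\xi_i\xi_j-2\xi^\top Bm-m^\top Bm.$$

The $\xi_i$ are independent, centred and bounded. Moreover, $|Bm|\le C|Sm|$ and $|m^\top Bm|\le C|Sm|^2$. By (2.2), the right-hand side has conditional first absolute moment at most

$$C\big(|e|+\sqrt{n\gamma}+1+|Sm|^2\big).$$

We now average over $z$. Since $\mu_t\le CF_1$, we have $\mathrm E'|\rho|^2\le Cn\varepsilon$ and $\mathrm E'|e|\le C\sqrt n\,\varepsilon^{1/4}$. The average $\sum w_ie_i^2/n'$ has mean $\int w_t(p_t-\tilde p_t)^2d\mu_t$ and variance at most $C\varepsilon/n$, where $\varepsilon\le C$. The assertion follows from (2.3) and the inequality

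$$n^{-1/2}\varepsilon^{1/4}\le n^{-2/3}+\varepsilon. \tag{2.4}$$

∎

THEOREM 2.1. *Let $\mathcal F$ be any class as in Section 1, not necessarily convex, and let $\varphi\in C^4(0,\infty)$. Put*

$$L_n=\frac1n\sum_{i=1}^n\big\{\varphi'(h(Y_i))+\varphi(h(X_i))-h(X_i)\varphi'(h(X_i))\big\}.$$

*Then, for $n\ge20$ and every pair in $\mathcal P(\mathcal F)$,*

$$\mathrm E|\hat D_n-L_n|\le C\big(\Phi_n\log n+\Delta_n\log^5n+(n\log n)^{-1/2}\big).$$

*Moreover, $\mathrm EL_n=D$ and $\operatorname{Var}L_n\le C/n$.*

Proof. The last two assertions are immediate. A direct computation gives

$$\int w_t(p_t-\tilde p_t)^2d\mu_t=\int\frac{\alpha_t(\tilde h)(h-\tilde h)^2}{s_t(h)}\,dF_1.$$

By (1.5), uniformly for $h,\tilde h\in[e^{-2b},e^{2b}]$,

$$\sum_t\frac{\alpha_t(\tilde h)}{s_t(h)}=\frac{\varphi''(\tilde h)}2+\frac{\varphi'''(\tilde h)}6(h-\tilde h)+O\big((h-\tilde h)^2\big).$$

Taylor's formula for $\varphi$ now yields

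$$\Big|D-\int\{\varphi(\tilde h)+\varphi'(\tilde h)(h-\tilde h)\}\,dF_1-\sum_t\int w_t(p_t-\tilde p_t)^2d\mu_t\Big|\le C\varepsilon.$$

The first integral is the conditional mean of the first term of (1.7). Centre that term and replace $\tilde h$ by $h$ in it. The change has conditional variance at most $C\varepsilon^{1/2}/n$, and is thus covered by (2.4). Replacing the resulting centred average over $i>N$ by $L_n-D$ produces an error with variance at most $C(1/n'-1/n)\le C/(n\log n)$. It remains to apply Lemmas 3 and 2. ∎

Remark 2.1. The estimator uses $\mathcal F$ only through $b$ and the traces of $\mathcal F$ on the observed points. Hence $\Phi_n$ and $\Delta_n$ in Theorem 2.1 may be computed on any set of $F_1$-measure one, and this set need not be known.

**3. Minimax risk.** We first compare $\Phi_n$ with $\Delta_n$. The proof uses a pivoted Cholesky decomposition and a volume argument of the kind employed for greedy algorithms in [13].

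LEMMA 4. *If $\mathcal F$ is convex and symmetric and satisfies* (T), *and $n\ge3$, then*

$$\Phi_n\le CT^2(\Delta_n+1/n)\log^4n.$$

Proof. Fix $z\in\mathcal X^n$. The function $\operatorname{tr}\Sigma(I+K)^{-1}$ is continuous, linear in $\Sigma$ and convex in $K$, and $K$ ranges over a compact convex set. By the minimax theorem,

$$\Phi(z)=\sup_\Sigma\min_K\operatorname{tr}\Sigma(I+K)^{-1},$$

where $\Sigma$ runs over the finite convex combinations of the matrices $ff^\top$, $f\in\mathcal F_z$. Fix such a $\Sigma$, and let $G$ be a centred Gaussian vector with this covariance. By (T), $P(G\in T\mathcal F_z)\ge1/2$.

Choose indices $i_1,i_2,\dots$ successively, so that $G_{i_l}$ has the largest conditional variance, say $\sigma_l^2$, given $G_{i_1},\dots,G_{i_{l-1}}$. Stop when all conditional variances vanish. Then $b\ge\sigma_1\ge\sigma_2\ge\dots$. Orthogonalization gives $G=\sum_l\zeta_lc_l$ with at most $n$ deterministic vectors $c_l$, and

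$$r_l(i):=\sum_{j\ge l}c_j(i)^2\le\sigma_l^2\qquad\text{for all }i,l.$$

Put $\lambda_l=(\sigma_l^2+b^2/n)\log(1+n)$. Let $M$ have columns $c_l/\sqrt{\lambda_l}$, and let $K=MM^\top$. This matrix is admissible, because

$$K_{ii}\log(1+n)\le\sum_l\frac{r_l(i)-r_{l+1}(i)}{r_l(i)+b^2/n}\le\int_0^{b^2}\frac{dr}{r+b^2/n}=\log(1+n).$$

As $G=Mu$ with $u_l=\sqrt{\lambda_l}\,\zeta_l$, identity (2.1) gives

$$\operatorname{tr}\Sigma(I+K)^{-1}=\mathrm E\,G^\top(I+K)^{-1}G\le\Big(b^2+\sum_l\sigma_l^2\Big)\log(1+n). \tag{3.1}$$

It remains to bound $\sigma_l$. The density of $(G_{i_1},\dots,G_{i_l})$ is at most $(2\pi)^{-l/2}\sigma_l^{-l}$. So $G$ falls into any cube of side $\sigma_l$ with probability at most $(2\pi)^{-l/2}$. Consequently, at least $(2\pi)^{l/2}/2$ maximum-norm balls of radius $\delta=\sigma_l/(2T)$ are needed to cover $\mathcal F_z$. If $\delta\ge1/n$, Lemma 1 yields

$$l\sigma_l^2\le CT^2(1+n\Delta_n)\log^2n.$$

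If $\delta<1/n$, the same inequality is trivial. Divide it by $l$, sum over $l\le n$ and substitute into (3.1). ∎

The lower bound does not require (T). It uses Chebyshev moment matching, as in the estimation of support size [20].

LEMMA 5. *Let $\mathcal F$ be convex and symmetric, and suppose that $f(x)-f(x')=\omega>0$ for some $f\in\mathcal F$ and some $x,x'$. Put $L=\lceil\log n\rceil$. There are $c>0$ and $n_0$, depending only on $b$ and $\omega$, such that*

$$R_n(\mathcal F)\ge c\big(\Delta_{nL}+n^{-1/2}\big)\qquad\text{for }n\ge n_0.$$

Proof. Let $F_1$ be uniform on $\{x,x'\}$, and tilt it by $\lambda f$, $1/2\le\lambda\le1$. The derivative of the information number in $\lambda$ is bounded away from zero. The $Y$-samples corresponding to $\lambda=1/2$ and $\lambda=(1+n^{-1/2})/2$ have bounded Kullback–Leibler divergence. The two-point method gives $R_n\ge cn^{-1/2}$.

It now suffices to show that $R_n\ge c\delta^2k/(nL)$ whenever $k\le nL$ points are $\delta$-shattered. Necessarily $\delta\le b$. Put $J=\lfloor(k-1)/2\rfloor$. If $J<L^3$, the claim follows from the bound just proved, so assume that $J\ge L^3$.

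The trace of $\mathcal F$ on the shattered points contains the cube $[-\delta,\delta]^k$. Indeed, half the difference of the functions realizing two opposite sign patterns satisfies $s_if(x_i)\ge\delta$ for all $i$. The convex hull of these finitely many vectors has support function at least $\delta\|\cdot\|_1$. Select from the shattered points one point $x_0$ and $J$ disjoint pairs $x_j,x_j'$.

*The priors.* Put $\Lambda=L/100$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree less than $L$ satisfies

$$|P(0)|\le\Big(\frac{L+1}{L-1}\Big)^L\max_{[\Lambda/L^2,\Lambda]}|P|\le9\max_{[\Lambda/L^2,\Lambda]}|P|.$$

By the Hahn–Banach theorem there is a signed measure $\nu$ on this interval, of total variation at most 9, such that $\int P\,d\nu=P(0)$ for all these $P$. Let $A_+,A_-$ be its Hahn decomposition and $m_\pm=|\nu|(A_\pm)$. Then $m_+-m_-=1$.

Put $\kappa=\Lambda/(9L^2)=1/(900L)$. The measure $\kappa\lambda^{-1}|\nu|(d\lambda)$ has mass at most 1. Complete it to a probability measure by an atom at zero, and draw $\lambda_1,\dots,\lambda_J$ independently from it. Under hypothesis $H_\pm$, let $s_j$ be an independent fair sign if $\lambda_j\in A_\pm$, and let $s_j=0$ otherwise.

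With $a=\tanh(\delta/2)$, define two measures by the following masses:

| | $x_0$ | $x_j$ | $x_j'$ |
|---|---|---|---|
| first | $2n$ | $\lambda_j(1-s_ja)$ | $\lambda_j(1+s_ja)$ |
| second | $2n$ | $\lambda_j(1+s_ja)$ | $\lambda_j(1-s_ja)$ |

They have equal total mass. Normalize them to obtain $F_1$ and $F_2$. The log-ratio takes only the values $0,\pm\delta$, so the pair belongs to $\mathcal P(\mathcal F)$. Furthermore,

$$\mathrm{KL}(F_2,F_1)=\frac{a\delta\,U}{n+U_0},\qquad U=\sum_j\lambda_js_j^2,\quad U_0=\sum_j\lambda_j.$$

Under $H_\pm$ we have $\mathrm EU=J\kappa m_\pm$. The mean $\mathrm EU_0\le9J\kappa\le n$ is the same under both hypotheses. Both variances are at most $9J\kappa\Lambda\le J$, and $\sqrt J/(J\kappa)\le900/\sqrt L$. Hence, uniformly in $\delta$ and $J$,

$$\mathrm{KL}(F_2,F_1)=\big(m_\pm+o_P(1)\big)\beta,\qquad\beta:=\frac{a\delta J\kappa}{n+\mathrm EU_0}\ge\frac{c\delta^2k}{nL}. \tag{3.2}$$

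*The distance between the hypotheses.* Observe independent Poisson processes with the two unnormalized measures as intensities. The counts at $x_0$ have the same law under both hypotheses. The quadruples of counts at different pairs are independent of them and of one another.

Given $\lambda_j$, the total count at pair $j$ is Poisson with mean $4\lambda_j$. Its allocation to the four cells depends only on $s_j$. If the total is at most one, the allocation under a fair sign has the same law as under $s_j=0$. The $L^1$ distance between the laws of one quadruple under $H_+$ and $H_-$ is therefore at most

$$2\kappa\sum_{r\ge2}\Big|\int e^{-4\lambda}\frac{(4\lambda)^r}{r!}\,\frac{\nu(d\lambda)}\lambda\Big|.$$

Expand the exponential. The powers $\lambda,\dots,\lambda^{L-1}$ integrate to zero, so this expression is at most

$$\frac{18\kappa}\Lambda\sum_{j>L}\frac{(8\Lambda)^j}{j!}\le4^{-L}.$$

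The distance between the two complete experiments is at most $nL\,4^{-L}\to0$.

Each process has at least $n$ points with probability tending to one. Its first $n$ points, taken in random order, form an i.i.d. sample. By (3.2) and Markov's inequality, an estimator with risk at most $\beta/40$ would give a test of $H_+$ against $H_-$ with both errors at most $0.1+o(1)$. This is impossible for large $n$. ∎

THEOREM 3.1. *Let $\mathcal F$ be a convex symmetric class as in Section 1 which contains a nonconstant function and satisfies* (T). *Then* (1.3) *holds for $n\ge n_0$, and the upper bound is attained by* (1.7). *The constant $C$ depends only on $b$. The constants $c$ and $n_0$ depend only on $b$ and on the number $\omega$ of Lemma 5.*

Proof. The upper bound follows from Theorem 2.1 and Lemma 4. The lower bound follows from Lemma 5, since $\Delta_{nL}\ge\Delta_n/L$. ∎

For spaces of smaller type the shattering dimension can underestimate the risk by a power of $n$.

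THEOREM 3.2. *For every $1<q<2$ there are $a>0$ and $C_q<\infty$ with the following property. For infinitely many $n$ there is a class $\mathcal F$, depending on $n$ and bounded by 1, which is a ball in a normed space with type $q$ constant at most $C_q$, and for which*

$$R_n(\mathcal F)\ge n^a\big(\Delta_n+n^{-1/2}\big).$$

Proof. Primes denote conjugate exponents, and constants may depend on $q$. Choose $\alpha\in(2/q',1)$ and then $r>2$ with $2/r+2/q'\le\alpha$. For large $k$ put $\delta=k^{-\alpha/2}$ and $n=\lfloor k^{1+\alpha}\rfloor$. On $\mathcal X=\{1,\dots,k\}\times\{-1,1\}^k$ let $\mathcal F$ consist of the functions

$$f(j,x)=\langle\beta_j,x\rangle,\qquad\frac1k\sum_{j=1}^k\|\beta_j\|_q^r\le\delta^r.$$

This is a ball in $\ell_r^k(\ell_q^k)$, whose type $q$ constant is bounded independently of $k$ ([12], Chapter 9). Also $|f|\le\delta k^{1/r+1/q'}\le1$.

Suppose that $v$ points $z_i$ are $\delta'$-shattered, and that $v_j$ of them have first coordinate $j$. With independent fair signs $s_i$, the inequalities of Hölder and Khintchine give

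$$v\delta'\le\mathrm E\sup_f\sum_is_if(z_i)\le C\delta k^{1/r+1/q'}\Big(\sum_jv_j^{r'/2}\Big)^{1/r'}\le C\delta k^{1/q'+1/2}v^{1/2}.$$

Consequently,

$$\Delta_n+n^{-1/2}\le C\delta^2\big(k^{2/q'-\alpha}+k^{(\alpha-1)/2}\big),$$

and both exponents of $k$ are negative.

We show that $R_n\ge c\delta^2$. Let $F_1$ be uniform, and take $F_2=F_1$ as the null hypothesis. Under the alternative, let $\beta_j$ be $\delta s_j$ times the $l_j$-th unit vector, where the signs $s_j$ and the indices $l_j$ are independent and uniform. Then $h(j,x)=1+\tau s_jx_{l_j}$ with $\tau=\tanh\delta$, and $\mathrm{KL}(F_2,F_1)\ge c\delta^2$.

Let bars denote an independent copy. Since $n\tau^2\le k$, the second moment of the mixture likelihood ratio under the null hypothesis is

$$\mathrm E\Big(1+\frac{\tau^2}k\sum_js_j\bar s_j\mathbf 1\{l_j=\bar l_j\}\Big)^n\le\Big(1+\frac{\cosh1-1}k\Big)^k<2.$$

The total variation distance is thus less than $1/2$, and the assertion follows. ∎

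Remark 3.1. The logarithmic gap in (1.3) is not closed here, and no matching formula is claimed for classes that fail (T). We also make no claim about the cost of computing (1.7).

**4. Applications.** In this section constants may depend on the class.

THEOREM 4.1. *Let $\mathcal F$ be as in Theorem 3.1, with $T=O(\sqrt{\log n})$ and $V(\delta)\asymp\delta^{-p}$ as $\delta\to0$. Let $\varphi(u)=u\log u$.*

(1) *If $p<4$, then $R_n(\mathcal F)\asymp n^{-1/2}$, and for every pair in $\mathcal P(\mathcal F)$*

$$\sqrt n\big(\hat D_n-\mathrm{KL}(F_2,F_1)\big)\to N\big(0,\operatorname{Var}\log h(Y_1)+\operatorname{Var}h(X_1)\big)\quad\text{in law.}$$

(2) *If $p\ge4$, then $c(n\log n)^{-2/p}\le R_n(\mathcal F)\le Cn^{-2/p}\log^6n$ for large $n$.*

*The assumptions hold for each of the following classes:*

(a) *the functions on $\mathbb R$ bounded by $b$ with $p$-variation at most 1, where $2\le p<\infty$;*

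(b) *the 1-Lipschitz functions bounded by $b$ on a separable metric space whose packing numbers are of order $\delta^{-p}$;*

(c) *a ball of the Sobolev space $W^{s,r}([0,1]^d)$, where $2\le r<\infty$, $sr>d$ and $p=d/s$;*

(d) *the functions $x\mapsto\langle\beta,x\rangle$, $\|\beta\|_p\le1$, on the unit ball of $\ell_{p'}$, where $2\le p<\infty$.*

Proof. We have $\Delta_n\asymp n^{-2/\max(p,2)}$. Assertions (1) and (2) follow from Theorem 2.1, Lemmas 4 and 5, and the central limit theorem for $L_n$.

In cases (a) and (b), let $G$ be the Gaussian vector in (T), and put $T=(2\log(4n^2))^{1/2}$. With probability at least $1/2$, all coordinates of $G$ and all their differences are at most $T$ times their standard deviations in absolute value. On this event $|G_i|\le Tb$.

(a) On the same event, Jensen's inequality gives

$$|G_i-G_l|^p\le T^p\sum_j\pi_j|f_j(i)-f_j(l)|^p.$$

Summing along any increasing sequence of points shows that $G/T$ has $p$-variation at most 1. It extends to a step function in $\mathcal F$, so (T) holds. Rational step functions form the required countable subclass. The trace on $k$ distinct points contains $[-\delta,\delta]^k$, $\delta\le b$, exactly when $(k-1)(2\delta)^p\le1$. Hence $V(\delta)\asymp\delta^{-p}$.

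(b) On the same event $G/T$ is 1-Lipschitz. It extends to a member of $\mathcal F$ by McShane's theorem and truncation. For $\delta\le b$, a set is $\delta$-shattered exactly when its points are at least $2\delta$ apart. The class is compact and metrizable under pointwise convergence, hence separable.

(c) The space is separable and embeds isomorphically in an $L_r$ space, so it has type 2. Its balls are uniformly bounded. Disjoint smooth bumps of height $\delta$ and width of order $\delta^{1/s}$ show that $V(\delta)\ge c\delta^{-d/s}$ for small $\delta$. The entropy of the ball in the uniform norm is $O(\delta^{-d/s})$ by [7], which gives the reverse inequality.

(d) The space $\ell_p$ is separable and has type 2. If $x_1,\dots,x_k$ are $\delta$-shattered, then $k\delta\le\mathrm E\|\sum s_ix_i\|_{p'}\le k^{1/p'}$. Unit vectors attain this bound, so $V(\delta)=\lfloor\delta^{-p}\rfloor$. ∎

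Remark 4.1. Case (a) applies to the setting of [15]. If $F_1$ is continuous and $\log g$ is Hölder of order $1/p$, then $\ell=\log g\circ F_1$ has a $p$-variation bounded independently of $F_1$. The bound 1 in (a) may be replaced by any other constant. The trace of this class depends only on the ordering of the points, so (1.7) is a randomized rank statistic. It converges at the rate $n^{-1/2}$ and is asymptotically normal whenever $\log g$ lies in a given Hölder ball of order greater than $1/4$.

Remark 4.2. A Hölder ball of order $s$ on $[0,1]^d$ is contained in a ball of $W^{s',r}$ for every $s'<s$ and $r<\infty$. It also contains the bumps used in (c), after multiplication by a constant. By Theorem 4.1 and Lemma 5, for log-ratios in such a ball and arbitrary $F_1$, the rate $n^{-1/2}$ is attainable if $s>d/4$ and unattainable if $s<d/4$. This replaces the condition $s>d/2$ of [16] and [10], and requires no densities.

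Remark 4.3. Let $(U_i,U_i')$, $i\le3n$, be an i.i.d. sample on a product space. Suppose that the logarithm of the density of the joint law with respect to the product of its marginals belongs to $\mathcal F$. Put $Y_i=(U_i,U_i')$ and $X_i=(U_{n+i},U_{2n+i}')$ for $i\le n$. Then (1.1) is the mutual information, so the upper bounds above apply to it with arbitrary marginals. In particular, for a class as in Theorem 4.1 with $p<4$, mutual information is estimable at the rate $n^{-1/2}$. The lower bounds are not asserted for this problem.

**REFERENCES**

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, *Scale-sensitive dimensions, uniform convergence, and learnability*, J. ACM 44 (1997), pp. 615–631.

[2] A. Antos and I. Kontoyiannis, *Convergence properties of functional estimates for discrete distributions*, Random Structures Algorithms 19 (2001), pp. 163–193.

[3] P. M. Aronow and P. Lopatto, *Nearly-minimax variance estimation under rough random design*, arXiv:2607.13170, 2026.

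[4] F. Bach, *A spectral framework for closed-form relative density estimation*, arXiv:2605.10668, 2026.

[5] T. B. Berrett and R. J. Samworth, *Efficient functional estimation and the super-oracle phenomenon*, Ann. Statist. 51 (2023), pp. 668–690.

[6] L. Birgé and P. Massart, *Estimation of integral functionals of a density*, Ann. Statist. 23 (1995), pp. 11–29.

[7] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb. 2 (1967), pp. 295–317.

[8] D. L. Donoho and M. Nussbaum, *Minimax quadratic estimation of a quadratic functional*, J. Complexity 6 (1990), pp. 290–323.

[9] H. O. Hartley, J. N. K. Rao and G. Kiefer, *Variance estimation with one unit per stratum*, J. Amer. Statist. Assoc. 64 (1969), pp. 841–851.

[10] H. Holzmann and A. Meister, *Local polynomial density ratio estimation*, arXiv:2609.38412, 2026.

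[11] W. Kong and G. Valiant, *Estimating learnability in the sublinear data regime*, arXiv:1805.01626, 2018.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin 1991.

[13] Y. Li and J. W. Siegel, *Entropy-based convergence rates of greedy algorithms*, Math. Models Methods Appl. Sci. 34 (2024).

[14] A. McClean, S. Balakrishnan, E. H. Kennedy and L. Wasserman, *Double cross-fit doubly robust estimators: beyond series regression*, arXiv:2403.15175, 2024.

[15] J. Mielniczuk, *Grade estimation of Kullback–Leibler information number*, Probab. Math. Statist. 13 (1992), pp. 139–147.

[16] X. Nguyen, M. J. Wainwright and M. I. Jordan, *Estimating divergence functionals and the likelihood ratio by convex risk minimization*, IEEE Trans. Inform. Theory 56 (2010), pp. 5847–5861.

[17] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, *Higher order influence functions and minimax estimation of nonlinear functionals*, IMS Collections 2 (2008), pp. 335–421.

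[18] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, *Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting*, SIAM J. Matrix Anal. Appl. 33 (2012), pp. 1395–1416.

[19] N. Srebro, K. Sridharan and A. Tewari, *Smoothness, low noise and fast rates*, in: *Advances in Neural Information Processing Systems* 23, 2010.

[20] Y. Wu and P. Yang, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist. 47 (2019), pp. 857–883.
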